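# GRADIENT PLAY IN REWARD-POTENTIAL MARKOV GAMES: THE COST OF DROPPING BACKWARD INDUCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In finite-horizon reward-potential Markov games with additive transitions, backward induction with a projected-gradient oracle finds an $\epsilon$-approximate Nash equilibrium in a number of iterations proportional to $\epsilon^{-2}$. We determine what happens when all $H$ stages are updated at once, as in independent policy gradient. Assume exact gradients, small time-independent step sizes, and state-visitation probabilities bounded away from zero. For fixed $H$, and up to factors polynomial in the numbers of players, states and actions, the worst-case iteration count is $\epsilon^{-2^H}$ with a common step size. With the best stage-dependent step sizes it is $\epsilon^{-(H+1)}$. Both lower bounds hold from the uniform policy, with two states, two actions per player and a single controller. We also prove a lower bound of $2^{\Omega(nH)}$ iterations at a small constant accuracy, for a common step size, sufficiently many players $n$, and $H\ge2\log_2n$. Finally, from a deterministic start, every bounded-step rule whose increment is a continuous, odd, nondecreasing function of the current advantage needs $(\Omega(1/\epsilon))^H$ iterations in the worst case.

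## 1 INTRODUCTION

This paper concerns *reward-potential Markov games*, *independent gradient play*, and *lower bounds for learning dynamics*. We give some context on each before stating our question.

*Reward-potential Markov games* (RPMGs) have a potential game in every state, but need not have a potential for the value functions. Their complexity was studied in *Nash Equilibria in Reward-Potential Markov Games: Algorithms, Complexity, and Applications*, cited below as [RP]. That paper proves PPAD-hardness for general transitions and gives an efficient algorithm for additive ones. The algorithm runs projected gradient steps on the last stage, freezes the result, and moves one stage back. It uses $O(H^5|\mathcal S|^2/\epsilon^2)$ iterations, up to factors polynomial in the numbers of players and actions. The first open problem of [RP] asks for decentralized learning in this class.

*Independent gradient play* is the obvious candidate: take the same steps and omit the freezing. In Markov potential games (MPGs) with a bounded distribution-mismatch coefficient, its iteration count scales as $\epsilon^{-2}$ and is polynomial in the other parameters (Leonardos et al., 2021; Ding et al., 2022; Mao et al., 2022). For single-controller games in which the controller's own reward is a potential, Sayin et al. (2022) prove convergence of fictitious play.

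*Lower bounds* close to this setting come from two directions. The first is the hardness of stationary equilibria (Daskalakis et al., 2022; Farina et al., 2026), which does not apply to the tractable problem considered here. The second concerns dynamics that are already slow in simpler models. Softmax policy gradient can take time doubly exponential in the effective horizon of an MDP (Li et al., 2021). Follow-the-regularized-leader and fictitious play can take exponential and doubly exponential time, respectively, in static potential games (Anagnostides et al., 2026). Projected gradient play is fast in static potential games, and in MDPs and MPGs with bounded mismatch, so a lower bound for it needs another mechanism.

**Outline of our contributions.** We ask how far the algorithmic result of [RP] can be pushed:

$$\text{Does its polynomial guarantee survive when all stages learn simultaneously?}\tag{$\star$}$$

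It does not, and we find the exact exponents. The table shows the dependence on $\epsilon$ for fixed $H$. It assumes exact gradients and visitation probabilities bounded below, and hides factors polynomial in the numbers of players, states and actions.

| Projected gradient steps | Iterations | Source |
|---|---|---|
| One stage at a time, backwards | $O(\epsilon^{-2})$ | [RP] |
| All stages, common step size | $\Theta(\epsilon^{-2^H})$ | Theorems 3.1, 3.3 |
| All stages, best fixed step size per stage | $\Theta(\epsilon^{-(H+1)})$ | Theorems 3.2, 3.3 |

Two applications follow. The curse of multiagents returns at constant accuracy once the horizon is logarithmic in $n$ (Theorem 4.1). Exponential dependence on $H$ persists for all continuous monotone response rules with bounded steps, from a deterministic start (Theorem 4.2).

Our construction uses long cycles without shortcuts in the hypercube, known as snakes or circuit codes (Kautz, 1958; Klee, 1967). Anagnostides et al. (2026) use snakes to slow down fictitious play, and also use a gadget to handle uniform initialization. Chains of blocks on different time scales appear in Li et al. (2021) and in lower bounds for optimistic multiplicative weights, through frequency doubling (Dagan et al., 2026) and repeated squaring of a small parameter [OMW]. The new element here is a potential game that a slowly oscillating continuation value keeps in fast, uninterrupted motion, and that passes a faster oscillation to the preceding stage.

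## 2 PRELIMINARIES

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for the Euclidean norm. The maps $\mathrm{Proj}$ and $\mathrm{clip}$ are the Euclidean projections onto a simplex and onto $[0,1]$. Functions of actions are extended to mixed strategies by expectation. The index $h$ denotes a stage of the game, and $t$ an iteration of the dynamics.

### 2.1 MARKOV GAMES, VALUES, AND EQUILIBRIA

A game has $n$ players, $S$ states, action sets $\mathcal A_i$, rewards $r_{i,h}(s,\boldsymbol a)\in[-1,1]$, kernels $\mathbb P_h$, and an initial distribution $\boldsymbol\rho$. Put $A=\sum_i|\mathcal A_i|$. There are $H$ decision stages, so $V_{i,H+1}=0$. For a nonstationary Markov product policy $\boldsymbol\pi$,

$$Q^{\boldsymbol\pi}_{i,h}(s,a)=r_{i,h}(s,a,\boldsymbol\pi_{-i})+\sum_{s'}\mathbb P_h(s'|s,a,\boldsymbol\pi_{-i})V^{\boldsymbol\pi}_{i,h+1}(s'),\qquad V^{\boldsymbol\pi}_{i,h}(s)=\langle\boldsymbol\pi_{i,s,h},Q^{\boldsymbol\pi}_{i,h}(s,\cdot)\rangle .$$

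Let $\mathrm{Gap}(\boldsymbol\pi)$ be the largest gain in $V_{i,1}(\boldsymbol\rho)$ that any player $i$ can obtain by deviating. The policy is an $\epsilon$-approximate Nash equilibrium (NE) if $\mathrm{Gap}(\boldsymbol\pi)\le\epsilon$.

The *local regret* at $(s,h)$ is $\mathrm{reg}_{s,h}=\max_{i,a}\big(Q^{\boldsymbol\pi}_{i,h}(s,a)-V^{\boldsymbol\pi}_{i,h}(s)\big)$. If $d^{\boldsymbol\pi}_h(s)$ is the probability of state $s$ at stage $h$, then

$$\max_{s,h}\ d_h^{\boldsymbol\pi}(s)\,\mathrm{reg}_{s,h}\ \le\ \mathrm{Gap}(\boldsymbol\pi)\ \le\ \sum_h\max_s\mathrm{reg}_{s,h}.\tag{1}$$

The first inequality comes from deviating at a single pair $(s,h)$. The second follows by backward induction on the best-response value.

### 2.2 MARKOV GAMES WITH STRUCTURE

**Definition 2.1** ([RP]). *A game is an RPMG if, for each $(s,h)$, the rewards $r_{i,h}(s,\cdot)$ have an exact potential $\phi_h(s,\cdot)$. Its transitions are additive if*
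$$\mathbb P_h(s'|s,\boldsymbol a)=\sum_i\omega_{i,s,h}\,\mathbb P_{i,h}(s'|s,a_i)$$
*for kernels $\mathbb P_{i,h}$ and nonnegative weights summing to one.*

Our lower bounds use a much smaller class.

**Definition 2.2** (Simple game). *An RPMG is simple if it has two states and two actions per player, one fixed player controls all transitions, and $d_h^{\boldsymbol\pi}(s)\ge1/4$ for all $\boldsymbol\pi,s,h$.*

### 2.3 LEARNING DYNAMICS

**Definition 2.3** (Gradient play). *Given step sizes $\eta_1,\dots,\eta_H$ and $\mu\in(0,1]$, update simultaneously for all $i,s,h$:*
$$\boldsymbol\pi^{t+1}_{i,s,h}=\mathrm{Proj}\Big(\boldsymbol\pi^t_{i,s,h}+\theta^t_{i,s,h}\,\eta_h\,Q^{\boldsymbol\pi^t}_{i,h}(s,\cdot)\Big),\qquad\theta^t_{i,s,h}\in[\mu,1].$$

All our bounds hold for every choice of the weights $\theta$. The choice $\theta=1$ is Algorithm 1 of [RP] without freezing. The choice $\theta=d^{\boldsymbol\pi^t}_h(s)$ is independent projected policy gradient, provided visitation probabilities are at least $\mu$. In the lower bounds we take $\mu=1/4$, which covers both choices in simple games.

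With actions $\{0,1\}$, let $x_{i,s,h}$ be the probability of action 1. Its *advantage* is $g_{i,s,h}=Q_{i,h}(s,1)-Q_{i,h}(s,0)$.

**Definition 2.4** (Response rule). *A response rule consists of odd nondecreasing functions $F_1,\dots,F_H$. It updates simultaneously*
$$x^{t+1}_{i,s,h}=\mathrm{clip}\big(x^t_{i,s,h}+\theta^t_{i,s,h}F_h(g^t_{i,s,h})\big),\qquad\theta^t_{i,s,h}\in[1/4,1].$$

Oddness makes the rule independent of the labels of the actions. Gradient play is the case $F_h(g)=\eta_hg/2$.

## 3 MAIN RESULTS

Throughout, $c_0=2^{-44}$. We have not optimized constants.

### 3.1 HARDNESS RESULTS

**Theorem 3.1** (Common step size). *Let $H\ge1$ and $0<\epsilon\le c_0/2$. There is a simple game with $O(2^H\log(1/\epsilon))$ players in which, for every common step size $\eta\in(0,1]$, gradient play from the uniform policy satisfies*
$$\mathrm{Gap}(\boldsymbol\pi^t)>\epsilon\qquad\text{for all }t\le\frac1\eta\Big(\frac{c_0}\epsilon\Big)^{2^H}.$$

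**Theorem 3.2** (Stage-dependent step sizes). *Let $H\ge1$, $0<\epsilon\le c_0/2$ and $\eta_1,\dots,\eta_H\in(0,1]$. There is a simple game with $O(\log(1/\epsilon))$ players in which gradient play from the uniform policy satisfies*
$$\mathrm{Gap}(\boldsymbol\pi^t)>\epsilon\qquad\text{for all }t\le\frac1{\eta_1}\Big(\frac{c_0}\epsilon\Big)^{H+1}.$$

Both statements concern every iterate, so selecting the best one does not help. In Theorem 3.2 the number of players depends only on $\epsilon$, so the step sizes may be tuned to $n$, $H$ and $\epsilon$.

**The mechanism.** At stage $h$, the players move around a cycle of length $2L_h$ in the hypercube. Each edge raises the potential by $\delta_h\le1/L_h$ and is traversed at a speed $\lambda_h$. In a static potential game this motion would have to stop. Here the controller and one further player restore the spent potential every $L_h$ edges, and an oscillation of the controller's continuation value pays for it.

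That oscillation is produced by stage $h+1$, whose reward to the controller changes sign every 64 edges. Stage $h+1$ may therefore be slower than stage $h$ by a factor of order $L_h$. With a common step size, this allows $\delta_{h+1}\approx\delta_h^2$. The precise statement, proved in Appendix B.1, is the following.

**Proposition 3.1.** *Fix a response rule and $h_0\in[H]$. For $h_0\le h\le H$, let $L_h\ge2^{12}$ be a power of two, let $0<\delta_h\le1/L_h$, and put $\lambda_h=F_h(\delta_h/500)$. Suppose that $0<\lambda_h\le1/8$ for these $h$, and*
$$2^{13}\lambda_h/L_h\le\lambda_{h+1}\le\lambda_h\qquad(h_0\le h<H).\tag2$$
*Then there is a simple game with $O(\max_h\log L_h)$ players in which the rule, started from the all-zero policy, satisfies*
$$\mathrm{Gap}(\boldsymbol\pi^t)>2^{-30}\delta_{h_0}\qquad\text{for all }t\le T^\star:=\frac{L_H}{8\lambda_H}.$$
*For gradient play with all $\eta_h\le1$, there is a second such game in which the same holds from the uniform policy. Both games depend only on $H$, $h_0$ and the numbers $\delta_h,L_h$.*

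For $\epsilon\le c_0/2$, let $L$ be the largest power of two not exceeding $2^{-30}/\epsilon$, and put $R=L/2^{13}$. Then

$$2^{-30}/L\ge\epsilon,\qquad R\ge c_0/\epsilon\ge2.\tag3$$

**Proof of Theorem 3.1.** Take $h_0=1$, $L_h=2^{13}R^{2^{h-1}}$ and $\delta_h=1/L_h$. Then $\lambda_h=\eta/(1000L_h)$ and $L_{h+1}=L_h^2/2^{13}$, so (2) holds for every $\eta$. Moreover $T^\star=125L_H^2/\eta\ge R^{2^H}/\eta$. Proposition 3.1 and (3) give the claim. □

**Proof of Theorem 3.2.** Put $a_h=F_h(1/(500L))\in(0,1/8]$, and choose $h_0$ to minimize $a_hR^h$. For $h\ge h_0$ set
$$L_h=L,\qquad\lambda_h=a_{h_0}R^{h_0-h}\le a_h.$$
By continuity of $F_h$ there is $\delta_h\in(0,1/L]$ with $F_h(\delta_h/500)=\lambda_h$. We take $\delta_{h_0}=1/L$.

Condition (2) holds because $\lambda_{h+1}=\lambda_h/R$. The choice of $h_0$ also gives $\lambda_H\le a_1R^{1-H}$, and hence
$$T^\star\ge R^H/a_1.\tag4$$
For gradient play, $a_1=\eta_1/(1000L)\le\eta_1/R$. Proposition 3.1 and (3) give the claim. □

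### 3.2 MATCHING UPPER BOUNDS

**Theorem 3.3.** *Consider any RPMG with additive transitions and any initial policy. Let $0<\epsilon\le1$, $0<\eta\le1/A$ and $K=12H^4S^2\sqrt A/\mu$. Gradient play satisfies $\frac1T\sum_{t<T}\mathrm{Gap}(\boldsymbol\pi^t)\le\epsilon$ in each of the following cases:*

1. *$\eta_h=\eta$ for all $h$, and $T\ge\eta^{-1}(K/\epsilon)^{2^H}$;*
2. *$\eta_h=\eta\,(\epsilon/K)^{h-1}$ for all $h$, and $T\ge\eta^{-1}(K/\epsilon)^{H+1}$.*

The proof is in Appendix B.2. For fixed $H$, the games of Section 3.1 have $K=O(\sqrt{\log(1/\epsilon)})$. On these games the upper and lower bounds therefore agree up to polylogarithmic factors.

The step sizes that attain the optimal exponent make the *later* stages slower. Earlier stages can then follow their continuation values as these change.

## 4 APPLICATIONS

### 4.1 THE CURSE OF MULTIAGENTS

The iteration count of [RP] is polynomial in $n$ and $H$. Without freezing, it can be exponential in their product.

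**Theorem 4.1.** *There is a constant $n_0$ such that, for all $n\ge n_0$ and $H\ge2\log_2n$, some simple $n$-player game has the following property. Gradient play from the uniform policy, with any common step size $\eta\in(0,1]$, has gap greater than $c_0$ for the first $2^{\Omega(nH)}/\eta$ iterations. The rewards are rationals with $O(nH)$ bits.*

**Proof.** For an integer $B\ge1$, take $h_0=1$ and
$$\delta_1=2^{-14},\qquad L_h=\min\{1/\delta_h,\,2^{13+B}\},\qquad\delta_{h+1}=2^{13}\delta_h/L_h.$$
Condition (2) holds, and the game has $O(B)$ players. Choose $B=\Theta(n)$, with $B\le n$, so that at most $n$ players are used. Pad with players who have no effect.

The numbers $e_h=\log_2(1/\delta_h)-13$ satisfy $e_1=1$ and $e_{h+1}=e_h+\min\{e_h,B\}$. Hence $e_{H+1}\ge B(H-\log_2B)\ge BH/2$. Finally, $T^\star=125L_H/(\eta\delta_H)\ge2^{e_{H+1}}/\eta$ and $2^{-30}\delta_1=c_0$. The bit bound follows from the payoffs in Appendix B.1. □

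For $n=n_0$, the game has an explicit description of $O(H^2)$ bits, and constant accuracy takes $2^{\Omega(H)}$ iterations.

### 4.2 BEYOND GRADIENT STEPS

One might try to repair gradient play by clipping or rescaling advantages, or by applying a soft threshold that ignores small ones. These changes do not remove the exponential dependence on $H$.

**Theorem 4.2.** *Let $H\ge1$ and $0<\epsilon\le c_0/2$. Consider any response rule whose functions $F_h$ are continuous with values in $[-1/8,1/8]$; they may depend on $H$ and $\epsilon$. There is a simple game with $O(\log(1/\epsilon))$ players in which, from the all-zero policy, $\mathrm{Gap}(\boldsymbol\pi^t)>\epsilon$ for all $t\le(c_0/\epsilon)^H$.*

**Proof.** Define $a_h$ as in the proof of Theorem 3.2. If all $a_h$ are positive, that proof applies up to (4), and $T^\star\ge R^H$.

If some $a_h=0$, take uniform transitions and a uniform initial state. Pay one player $1/(500L)$ for action 1 at stage $h$, and make all other rewards zero. The policy never moves, and its gap is $1/(500L)>\epsilon$. □

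The continuity assumption cannot be dropped, as we show in Appendix B.3.

**Proposition 4.1.** *Let $0<\epsilon\le1/2$. In every two-action RPMG with additive transitions, the response rule*
$$F_h(g)=\frac{\epsilon}{4nH}\,\mathrm{sign}(g)\,\mathbf 1\{|g|\ge\epsilon/H\}$$
*stops at an $\epsilon$-approximate NE within $O(n(n+H)H^3/\epsilon^2)$ iterations, from any initial policy.*

## 5 CONCLUSIONS

Additive transitions make each stage a potential game once the future is held fixed. We measured the cost of letting the future move. For exact gradient play, the exponent of $1/\epsilon$ rises from $2$ to $2^H$, and the best fixed separation of time scales lowers it only to $H+1$. These bounds concern the dynamics; the equilibria remain efficiently computable by [RP].

**Open problems.**

- Is gradient play exponentially slow in $H$ with only two players?
- Our late stages have very small reward differences. What remains of the lower bounds under sampled gradients or randomly perturbed rewards?
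- Can optimism or momentum improve the exponents?

## REFERENCES

[RP] *Nash Equilibria in Reward-Potential Markov Games: Algorithms, Complexity, and Applications.* Manuscript.

[OMW] *Dimension-Dependent Best-Iterate Convergence of Optimistic Multiplicative Weights.* arXiv:2612.26146, 2026.

I. Anagnostides, I. Panageas, G. Farina, T. Sandholm. On the convergence of no-regret learning dynamics in time-varying games. NeurIPS, 2023.

I. Anagnostides, I. Panageas, N. Patris, T. Sandholm. (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248, 2026.

Y. Dagan, N. Eisen, L. Erez, T. Koren. Optimistic Hedge in general-sum games: Fundamental limits and regret bounds via temporal approximation. arXiv:2611.07078, 2026.

C. Daskalakis, N. Golowich, K. Zhang. The complexity of Markov equilibrium in stochastic games. arXiv:2204.03991, 2022.

D. Ding, C.-Y. Wei, K. Zhang, M. Jovanović. Independent policy gradient for large-scale Markov potential games. arXiv:2202.04129, 2022.

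G. Farina, A. Kontogiannis, I. Panageas, V. Pollatos. The complexity of computing coarse correlated equilibria in Markov games with a single controller. arXiv:2607.10897, 2026.

W. Kautz. Unit-distance error-checking codes. IRE Transactions on Electronic Computers, 1958.

V. Klee. A method for constructing circuit codes. Journal of the ACM, 1967.

S. Leonardos, W. Overman, I. Panageas, G. Piliouras. Global convergence of multi-agent policy gradient in Markov potential games. arXiv:2106.01969, 2021.

G. Li, Y. Wei, Y. Chi, Y. Chen. Softmax policy gradient methods can take exponential time to converge. COLT, 2021.

W. Mao, L. Yang, K. Zhang, T. Başar. On improving model-free algorithms for decentralized multi-agent reinforcement learning. ICML, 2022.

M. Sayin, K. Zhang, A. Ozdaglar. Fictitious play in Markov games with single controller. arXiv:2205.11389, 2022.

## A A SHORT REMARK ON MARKOV POTENTIAL GAMES

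In the first game of Proposition 3.1, all players share one reward, except that the controller receives an extra term $400\sigma$ before scaling. This term does not depend on the controller's action, so it changes no incentive within its own stage. Deleting it leaves an identical-interest game, hence an MPG, in which policy gradient has the $\epsilon^{-2}$ guarantee cited above. The slowdown is thus caused by a term that the reward-potential condition leaves unconstrained.

## B MISSING PROOFS

### B.1 PROOF OF PROPOSITION 3.1

We describe unscaled payoffs of absolute value at most 450. The rewards are these payoffs divided by 500. Values, advantages and regrets in this subsection are unscaled. When discussing a single stage, we drop the index $h$ from $\delta_h,L_h,\lambda_h$.

Apart from Lemma B.4, we use only three consequences of Definition 2.4. They hold for either action of a player.

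- If its advantage is at most $0$, its probability does not increase.
- If its advantage is at most $\delta$, its probability increases by at most $\lambda$.
- If its advantage is at least $\delta$, its probability increases by at least $\lambda/4$ or reaches 1.

**The track.** Take a cyclic Gray code on $\log_2L-1$ bits, starting at zero. Replace each bit by four copies, and flip the copies one at a time. This gives a $2L$-periodic sequence $(v_j)_{j\in\mathbb Z}$ in $\{0,1\}^m$, with $m=4(\log_2L-1)$ and $v_0=\mathbf 0$.

Let $i_j$ be the coordinate flipped between $v_{j-1}$ and $v_j$. Let $w_j$ be $v_{j-1}$ with coordinate $i_{j+1}$ flipped. Thus $v_{j-1},v_j,v_{j+1},w_j$ form a square. The *track* is the set of all points $v_j$ and $w_j$.

**Lemma B.1.** *The $4L$ points $v_j,w_j$ of one period are distinct. The only pairs among them at Hamming distance one are $\{v_j,v_{j+1}\}$ and $\{w_j,v_{j\pm1}\}$.*

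**Proof.** Two Gray-code edges without a common endpoint are disjoint subcubes. Some bit is therefore constant on each, with different values, and points on their subdivisions are at distance at least 4. Two consecutive Gray-code edges give eight distinct flips. Hence
$$\mathrm{dist}(v_j,v_k)\ge\min\{|j-k|,4\},$$
where $|j-k|$ is cyclic distance. This settles pairs $v_j,v_k$.

If $\mathrm{dist}(w_j,v_k)\le1$, then $v_k$ is within distance 2 of both $v_{j-1}$ and $v_{j+1}$, so $|j-k|\le1$. The case $k=j$ gives distance 2, and $k=j\pm1$ gives distance 1.

If $\mathrm{dist}(w_j,w_k)\le1$, then all four distances $\mathrm{dist}(v_{j\pm1},v_{k\pm1})$ are at most 3, so again $|j-k|\le1$. But $w_j$ and $w_{j+1}$ differ in the three coordinates $i_j,i_{j+1},i_{j+2}$. Hence $k=j$. □

**The stage game.** There are $m$ *track players* with joint action $\boldsymbol y$, a *controller* with action $c$, and a *latch* with action $\ell$. We call them the *working players*.

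Write $j=qL+k$ with $0\le k<L$. We call $q$ the *lap* and $k$ the *offset* of $j$. Relative to lap $q$, put $(\hat c,\hat\ell)=(c,\ell)$ for even $q$, and $(\hat c,\hat\ell)=(1-c,1-\ell)$ for odd $q$. Define

$$f_j(c,\ell)=\delta k-2\hat c-6\hat\ell+(8-\delta L)\,\hat c\hat\ell-6\hat c\,\mathbf 1\{k\le2\}\ \in[-8,1],$$

$$\psi(\boldsymbol y,c,\ell)=\begin{cases}f_j(c,\ell)&\boldsymbol y=v_j,\\ f_{j-1}(c,\ell)-32\delta&\boldsymbol y=w_j,\\ -10&\text{otherwise,}\end{cases}\qquad\sigma(\boldsymbol y)=\begin{cases}(-1)^{\lfloor j/64\rfloor}&\boldsymbol y\in\{v_j,w_j\},\\0&\text{otherwise.}\end{cases}$$

These expressions are $2L$-periodic in $j$, so they are well defined. Every player receives $\psi$, and the controller additionally receives $400\sigma$. Since $\sigma$ does not depend on $c$, the function $\psi$ is an exact potential.

**The starters.** In the second game only, each working player $i$ has 32 private *starters*. Let $a_i$ be the action of $i$, and $Z_i$ the product of its starters' actions. Player $i$ and its starters receive the extra payoff $-40a_i(1-Z_i)$. A starter with action $z$ also receives $z/120$. An exact potential is
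$$\psi-40\sum_ia_i(1-Z_i)+\sum_{\text{starters}}z/120.$$

**The Markov game.** The states are $\mathsf{on}$ and $\mathsf{off}$, and $\boldsymbol\rho$ is uniform. In $\mathsf{off}$, payoffs are zero and the next state is uniform. In $\mathsf{on}$, the next state is $\mathsf{on}$ with probability
$$\tfrac12+\tfrac1{100}\big(c-\tfrac12\big).$$
Payoffs at $(\mathsf{on},h)$ are those of the stage game with parameters $\delta_h,L_h$ if $h\ge h_0$, and zero otherwise. The controller is the same player at all stages. Players not needed at a stage have no effect there. The game is simple and has $O(\max_h\log L_h)$ players. From now on, "stage $h$" refers to the policy at $(\mathsf{on},h)$.

Continuation values affect only the controller's advantage. If $V$ denotes the controller's value, they add to the advantage of action 1 the *price*
$$p_h=\big(V_{h+1}(\mathsf{on})-V_{h+1}(\mathsf{off})\big)/100 .$$
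We have $p_H=0$, and the Bellman equation gives
$$100\,p_{h-1}=400\,\mathbb E\sigma_h+\beta_h+(\mathbb Ec-\tfrac12)\,p_h.$$
Here $\beta_h$ is the rest of the controller's expected payoff at stage $h$, so $|\beta_h|\le50$. By backward induction, under every policy,

$$|p_h|\le5\quad(h_0\le h\le H),\qquad|p_h-4\,\mathbb E\sigma_{h+1}|\le1\quad(h_0\le h<H).\tag5$$

**Auxiliary lemmata.** From here on, $\hat c$ and $\hat\ell$ also denote the corresponding probabilities. A stage is *in position* $j=qL+k$ if the following two conditions hold.

- **(P1)** Relative to $v_{j-1}$, players $i_j$ and $i_{j+1}$ flip with probabilities $\xi\in[0,1)$ and $\zeta\in[0,1/4]$. All other track players play as in $v_{j-1}$.
- **(P2)** If $k\le2$, or if $k=3$ and $\xi\le1/2$, then $(\hat c,\hat\ell)=(0,0)$. If $k\ge L-2$, then $(\hat c,\hat\ell)=(1,1)$.

Positions with $4\le k\le L-3$ are *free*. In the next two lemmata, starters are either absent or play 1 with certainty.

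**Lemma B.2** (Incentives). *In position $j$:*

*(a) The advantage of flipping for $i_j$ is at least $\delta$. It equals $\delta$ if $\xi\le1/2$ and $\zeta=0$.*

*(b) The advantage of flipping for $i_{j+1}$ is $\delta(\xi-32(1-\xi))$.*

*(c) The advantage of flipping for every other track player is at most zero.*

*(d) Whenever (P2) prescribes $(\hat c,\hat\ell)$, neither the controller nor the latch has a positive advantage for changing action.*

*(e) The local regret is at least $\delta/128$.*

**Proof.** Let $\Delta_u=f_u-f_{u-1}$, averaged over the current strategies of the controller and the latch. If $u$ has offset other than 0 or 3, then $\Delta_u=\delta$. At offset 3, $\Delta_u=\delta+6\hat c$. At offset 0, if the pair is $(0,0)$ relative to the lap of $u$, then
$$\Delta_u=0-\big(\delta(L-1)-\delta L\big)=\delta.$$
Condition (P2) therefore gives
$$\Delta_{j-2},\Delta_{j-1},\Delta_j\ge\delta,\qquad\Delta_{j+1}=\Delta_{j+2}=\delta,\qquad\Delta_j=\delta\ \text{ if }\xi\le\tfrac12.$$

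Player $i_j$ moves from $v_{j-1}$ to $v_j$, or from $w_j$ to $v_{j+1}$. Its advantage is $\Delta_j+33\delta\zeta$, which proves (a). Player $i_{j+1}$ moves from $v_j$ to $v_{j+1}$, or from $v_{j-1}$ to $w_j$, which proves (b).

For (c), leaving the track is always a loss. By Lemma B.1, the remaining moves out of the square are these:

| Move | Change in $\psi$ |
|---|---|
| $v_{j-1}\to v_{j-2}$ | $-\Delta_{j-1}$ |
| $v_{j-1}\to w_{j-2}$ | $-\Delta_{j-1}-\Delta_{j-2}-32\delta$ |
| $v_j\to w_{j-1}$ | $-\Delta_j-\Delta_{j-1}-32\delta$ |
| $v_j\to w_{j+1}$ | $-32\delta$ |
| $v_{j+1}\to w_{j+2}$ | $-32\delta$ |
| $v_{j+1}\to v_{j+2}$ | $\delta$ |

Only the last is a gain. It belongs to $i_{j+2}$, who also makes the move $v_j\to w_{j+1}$. That player's advantage is at most $\xi\delta(\zeta-32(1-\zeta))\le0$.

For (d), consider a track point whose payoff is defined by $f_u$, where $u$ has lap $q'$ and offset $k'$. Relative to lap $q'$, the advantages of raising $\hat c$ and of raising $\hat\ell$ at this point are

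$$(-1)^{q'}p-2+(8-\delta L)\hat\ell-6\cdot\mathbf 1\{k'\le2\}\qquad\text{and}\qquad-6+(8-\delta L)\hat c.\tag6$$

Recall that $|p|\le5$ and $\delta L\le1$. At $(1,1)$ with $k'\ge3$, both expressions are nonnegative. At $(0,0)$, the second is $-6$ and the first is at most $3-6\cdot\mathbf 1\{k'\le2\}$.

The pair $(1,1)$ of one lap is the pair $(0,0)$ of the next. So for $k\in\{L-2,L-1,0,1\}$, claim (d) holds at each of the four points of the square. For $k=2$, and for $k=3$ with $\xi\le1/2$, the event $k'\le2$ has probability at least $1/2$, and (d) follows by averaging.

For (e), if $1-\xi\ge1/128$, then $i_j$ gains at least $\delta/128$ by flipping with certainty. Otherwise $i_{j+1}$ has advantage at least $\delta/2$ and gains at least $3\delta/8$. □

Call lap $q$ *driven* if $(-1)^qp\ge3$ during at least $10/\lambda$ consecutive iterations spent in its free positions.

**Lemma B.3** (Motion). *Suppose a stage is in position 1 with $\xi\le1/4$ and $\zeta=0$. It then visits positions $1,2,\dots$ in order, spending between $1/(4\lambda)$ and $5/\lambda$ iterations in each. This continues at least until it first leaves the free positions of a lap that was not driven.*

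**Proof.** Suppose the stage enters position $j$ with $\xi\le1/4$ and $\zeta=0$. By Lemma B.2(c), only $\xi$ and $\zeta$ can change among the track players. By (a), each iteration raises $\xi$ by at least $\lambda/4$ until it reaches 1. This takes at most $\lceil4/\lambda\rceil\le5/\lambda$ iterations.

By (b), $\zeta$ can increase only when $\xi>31/32$, and then by at most $\lambda$. At most $1/(8\lambda)+1$ iterations start with $31/32<\xi<1$. Hence $\zeta\le1/8+\lambda\le1/4$, up to and including the time when $\xi$ reaches 1. At that time (P1) holds for $j+1$, with new coordinates $(\zeta,0)$.

While $\xi\le1/2$ we have $\zeta=0$, so by (a) the increments of $\xi$ are at most $\lambda$. The position therefore lasts at least $1/(4\lambda)$ iterations.

By (d), condition (P2) is preserved at every step, except possibly on entering offset $L-2$. Consider the iterations that make the lap driven. In a free position all four points have $k'\ge3$, so (6) gives the controller advantage at least $1\ge\delta$. Thus $\hat c$ reaches 1 within $5/\lambda$ iterations and stays there for the rest of this interval. The latch then has advantage at least 1, and $\hat\ell$ reaches 1 within another $5/\lambda$ iterations.

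By (6), the pair then remains at $(1,1)$ in the remaining free positions, for any prices in $[-5,5]$. So (P2) holds on entering offset $L-2$. □

**Lemma B.4** (Uniform start). *Consider gradient play with $\eta_h\le1$ in the game with starters, from the uniform policy. There is $t_0\le1/\lambda$ such that:*

- *from time $t_0$ on, all starters of the stage play 1;*
- *at time $t_0$, the stage is in position 1 with $\xi\le1/4$ and $\zeta=0$;*
- *before time $t_0$, the local regret is at least $2^{-19}\delta$.*

**Proof.** Put $\kappa=\eta_h/1000$. An unscaled advantage $g$ produces the step $\theta\kappa g$, and $\lambda=\kappa\delta$.

While all starters play 1 with probability at most $3/4$, each has advantage at most
$$1/120+40(3/4)^{31}\le1/60.$$
They therefore stay below $3/4$ through time $5/\kappa$. During this period, every working player has advantage at most
$$11+5-40\big(1-(3/4)^{32}\big)\le-1.$$
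So all working players play 0 at time $t_1=\lceil4/\kappa\rceil\le5/\kappa$. This is position 1 with $\xi=\zeta=0$.

A starter's advantage is always at least $1/120$. All starters thus play 1 from time $t_0=\lceil480/\kappa\rceil$ on. Since $\delta\le2^{-12}$, we have $t_0\le481/\kappa\le1/\lambda$.

Between $t_1$ and $t_0$, the starter terms only lower the working players' advantages for action 1. By Lemma B.2(a)–(d) and induction on time, every working player except $i_1$ stays at 0, and $\xi\le t_0\kappa\delta\le481\delta\le1/4$.

For the regret bound, let $\bar Z=\mathbb EZ_{i_1}$. If $1-\bar Z\ge\delta/80$, some starter of $i_1$ plays 0 with probability at least $\delta/2560$. Its regret is at least $\delta/(2560\cdot120)\ge2^{-19}\delta$. Otherwise we must have $t>t_1$. Then $i_1$ has advantage $\delta-40(1-\bar Z)\ge\delta/2$, and regret at least $3\delta/8$. □

**Coupling the stages.** In both games, each stage $h\ge h_0$ meets the hypothesis of Lemma B.3 by time $1/\lambda_h$. In the first game it does so at time zero. We show by backward induction on $h$ that the motion described in that lemma continues through time $T^\star$.

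Stage $H$ needs at least $(L_H-3)/(4\lambda_H)>T^\star$ iterations to leave the free positions of its first lap. This proves the base case.

Now let $h<H$, and suppose stage $h$ leaves the free positions of lap $q$ at a time at most $T^\star$, all earlier laps having been driven. By (2), it has spent at least
$$\frac{L_h-6}{4\lambda_h}\ge\frac{L_h}{8\lambda_h}\ge\frac{1024}{\lambda_{h+1}}$$
consecutive iterations in those positions. Stage $h+1$ is in motion for all but at most the first $1/\lambda_{h+1}$ of them. Each of its positions lasts at most $5/\lambda_{h+1}$ iterations, so it fully traverses at least 200 consecutive positions in this interval.

These include two consecutive blocks of the form $\{64b,\dots,64b+63\}$. One of the two has $(-1)^b=(-1)^q$. In its 62 interior positions, all four points of the square have $\sigma_{h+1}=(-1)^q$. By (5), $(-1)^qp_h\ge3$ for at least
$$\frac{62}{4\lambda_{h+1}}\ge\frac{10}{\lambda_h}$$
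consecutive iterations. Lap $q$ is therefore driven, which completes the induction.

By Lemmata B.2(e) and B.4, the unscaled local regret at $(\mathsf{on},h_0)$ is at least $2^{-19}\delta_{h_0}$ for all $t\le T^\star$. Rescaling and applying (1) gives
$$\mathrm{Gap}(\boldsymbol\pi^t)\ge\tfrac14\cdot\tfrac1{500}\cdot2^{-19}\delta_{h_0}>2^{-30}\delta_{h_0}.\qquad\square$$

### B.2 PROOF OF THEOREM 3.3

We use the stage potential of [RP, Lemma D.1]. We bound the movement at each stage by the variation of that potential, as in analyses of time-varying games (Anagnostides et al., 2023), and then solve the resulting recursion.

**One iteration.** Fix $(s,h)$. Let $\boldsymbol x^t$ be the profile played there, and put $\boldsymbol d^t_{s,h}=\boldsymbol x^{t+1}-\boldsymbol x^t$. Its block for player $i$ is written $\boldsymbol d_i$, and $Q_i^t=Q_{i,h}^{\boldsymbol\pi^t}(s,\cdot)$. Define
$$\Psi^t(\boldsymbol x)=\phi_h(s,\boldsymbol x)+\sum_i\omega_{i,s,h}\sum_{s'}\mathbb P_{i,h}(s'|s,\boldsymbol x_i)\,V^{\boldsymbol\pi^t}_{i,h+1}(s').$$
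The potential $\phi_h(s,\cdot)$ has range at most $2n$. Any two values of the functions $\Psi^t$, even at different times, thus differ by at most $2(n+H)$.

Change the players' strategies one at a time. The second summand of $\Psi^t$ is linear, and each $r_{i,h}(s,a_i,\cdot)$ is 1-Lipschitz in the $\ell_1$ norm. Therefore
$$\Psi^t(\boldsymbol x^{t+1})-\Psi^t(\boldsymbol x^t)\ge\sum_i\langle Q_i^t,\boldsymbol d_i\rangle-\sum_{j<i}\|\boldsymbol d_i\|_1\|\boldsymbol d_j\|_1\ge\sum_i\langle Q_i^t,\boldsymbol d_i\rangle-\tfrac12\|\boldsymbol d^t_{s,h}\|_1^2.\tag7$$
The projection gives $\langle Q_i^t,\boldsymbol d_i\rangle\ge\|\boldsymbol d_i\|^2/\eta_h$. Since $\eta_h\le1/A$, the right side of (7) is at least $\|\boldsymbol d^t_{s,h}\|^2/(2\eta_h)$.

The Bellman equations also give, for every $\boldsymbol x$,
$$|\Psi^{t+1}(\boldsymbol x)-\Psi^t(\boldsymbol x)|\le\max_i\big\|V_{i,h+1}^{\boldsymbol\pi^{t+1}}-V_{i,h+1}^{\boldsymbol\pi^t}\big\|_\infty\le H\sqrt A\sum_{k>h}\sum_{s'}\|\boldsymbol d^t_{s',k}\|.$$

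**The recursion.** Put $G_h=\max_s\frac1{T\eta_h}\sum_{t<T}\|\boldsymbol d^t_{s,h}\|$. Summing over $t$, telescoping, and applying Cauchy–Schwarz gives
$$\eta_hG_h^2\le\frac{4(n+H)}T+2HS\sqrt A\sum_{k>h}\eta_kG_k.\tag8$$

Set $\gamma_h=(\epsilon/K)^{2^{h-1}}$ in case 1, and $\gamma_h=\epsilon/K$ in case 2. In both cases,
$$\gamma_h\le\epsilon/K\le1,\qquad\eta_{h+1}\gamma_{h+1}=\eta_h\gamma_h^2,\qquad1/T\le\eta_H\gamma_H^2.$$
It follows that $1/T\le\eta_h\gamma_h^2$ and $\eta_k\gamma_k\le\eta_h\gamma_h^2$ for all $k>h$.

Let $K_0=4H^2S\sqrt A$. If $G_k\le K_0\gamma_k$ for all $k>h$, then (8) yields
$$G_h^2\le\big(4(n+H)+K_0^2/2\big)\gamma_h^2\le K_0^2\gamma_h^2.$$
By backward induction, $G_h\le K_0\epsilon/K$ for every $h$.

**From movement to the gap.** For any mixed strategy $\boldsymbol z$ of player $i$, the optimality condition of the projection gives
$$\langle Q_i^t,\boldsymbol z-\boldsymbol x_i^{t+1}\rangle\le\frac{\sqrt2\,\|\boldsymbol d_i\|}{\mu\eta_h}.$$
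Also $\langle Q_i^t,\boldsymbol d_i\rangle\le H\sqrt A\|\boldsymbol d_i\|\le H\|\boldsymbol d_i\|/\eta_h$. Adding the two bounds shows that $\mathrm{reg}_{s,h}\le3H\|\boldsymbol d^t_{s,h}\|/(\mu\eta_h)$ at time $t$. By (1),
$$\frac1T\sum_{t<T}\mathrm{Gap}(\boldsymbol\pi^t)\le\frac{3HS}\mu\sum_hG_h\le\frac{3H^2SK_0}{\mu K}\,\epsilon=\epsilon.\qquad\square$$

### B.3 PROOF OF PROPOSITION 4.1

Put $e=\epsilon/H$ and $b=e/(4n)$. Suppose all stages after $h$ have stopped, so that $\Psi^t$ at each $(s,h)$ no longer depends on $t$.

Let $M\le nb=e/4$ be the sum of the absolute changes of the $x_{i,s,h}$ in one iteration. Inequality (7) holds for any update. It shows that the potential rises by at least $eM-2M^2\ge eM/2$. The total remaining movement at $(s,h)$ is thus at most $4(n+H)/e$.

A player's move either has size at least $b/4$ or ends at $0$ or $1$. In the latter case, its next move has size at least $b/4$. There are therefore at most $n+128n(n+H)/e^2$ further moves at $(s,h)$. Once an iteration has no move there, no later iteration has one.

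Backward induction shows that all stages stop within $O(n(n+H)H^3/\epsilon^2)$ iterations. At that point each player, at each $(s,h)$, either has advantage of magnitude below $e$ or plays its better action with certainty. Every local regret is at most $e$, and (1) gives a gap of at most $\epsilon$. □
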